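# A Convexity Argument for Quantum Clustering: One Potential Minimum for Data in a Small Ball

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantum clustering places a Gaussian of width $\sigma$ at each data point and takes the minima of an associated potential as cluster centers. A theorem of Maignan and Scott states that this potential has a single minimum when the data lie in a square of side $\sigma$ in the plane. We give a short, self-contained proof based on two elementary inequalities. The first bounds the value of the potential at any critical point. The second involves only one data point and shows that a critical point obeying this bound is a strict global minimum. The proof applies in every dimension to data in a closed ball of radius $\sigma/\sqrt2$, and this radius cannot be increased.

## KEYWORDS

Quantum clustering, potential energy, critical point, convexity, fractional programming

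## 1. INTRODUCTION

Data clustering looks for groups in a dataset whose structure is not known in advance. In the quantum clustering method of Horn and Gottlieb [1], a sum of Gaussians centered at the data points is regarded as the ground state of a Schrödinger equation. The minima of the potential in that equation serve as cluster centers. Their number depends on the width of the Gaussians, so it is useful to know when a numerical search has found them all.

Maignan and Scott [2] [3] gave such a criterion: planar data contained in a square whose side equals the Gaussian width produce only one minimum. Their block algorithm relies on this result to replace all the points of a small square by one weighted point. Our purpose is to prove it simply.

### 1.1 Statement of the Problem

Let $\sigma>0$ and let $X_1,\dots,X_N\in\mathbb R^d$ be the data points, also called particles. Up to an additive constant, the potential is

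$$
V(X)=\frac{1}{2\sigma^2}\,
\frac{\sum_{i=1}^N |X-X_i|^2\,e^{-|X-X_i|^2/(2\sigma^2)}}{\sum_{i=1}^N e^{-|X-X_i|^2/(2\sigma^2)}},
\qquad X\in\mathbb R^d. \tag{1}
$$

The theorem in question [3, Theorem 8 and Corollary 1] says that $V$ has only one minimum if $d=2$ and the particles lie in a square of side $\sigma$. The argument given there also asserts that $V$ has no other critical point and that the minimum lies in the square. We prove all three assertions.

The only earlier argument known to us is that of Maignan and Scott. In [3] they expand each component of the gradient, up to a positive factor, into $N(N+1)/2$ terms. They then study the monotonicity of these sums inside the square and their signs outside it, and intersect the two zero curves. As written, two steps need further justification:

- Monotonicity of each component in its own variable does not by itself give a unique common zero. The gradient of $x^4+y^4+x^2+y^2-4xy$ has this property and vanishes at three points.
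- The sign estimate uses a bound of the form $\big||X-X_i|^2-|X-X_j|^2\big|\le |X_i-X_j|^2$. This fails far along the line through two distinct particles.

Our proof needs no expansion over pairs of particles, no implicit curves and no result of [2] [3]. It borrows two general ideas. Studying a ratio $f/g$ through $f-cg$ is the parametric method of fractional programming, as in Dinkelbach [4]. Multiplying by a positive factor to obtain convexity has been studied for positive polynomials by Kurdyka and Spodzieja [5] and, with factors including exponentials, by Abdullah, Rosiak and Spodzieja [6]. No theorem from these works is used. The ingredients specific to this proof are Lemmas 1 and 2.

Section 2 normalizes the potential and bounds its critical values. Section 3 proves uniqueness and then locates the minimum. Section 4 checks on two particles that the constant is optimal, and Section 5 concludes.

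## 2. PROBLEM REDUCTION AND A FIRST ESTIMATE

In this section we remove $\sigma$ from the problem and show that, for particles in a ball of radius $\sigma/\sqrt2$, every critical value is at most $1/4$.

### 2.1 Normalization

Suppose that the particles lie in the closed ball of center $C$ and radius $\sigma/\sqrt2$. As in [3], set $Y=(X-C)/(\sqrt2\sigma)$ and $Y_i=(X_i-C)/(\sqrt2\sigma)$. The hypothesis becomes

$$
|Y_i|\le \tfrac12\qquad (i=1,\dots,N). \tag{2}
$$

Write

$$
D_i=|Y-Y_i|^2,\qquad g=\sum_i e^{-D_i},\qquad p_i=\frac{e^{-D_i}}{g},\qquad h=\sum_i p_iD_i .
$$

Then $V(X)=h(Y)$, and the $p_i$ are positive with sum $1$. The function $h$ is smooth, and it attains a global minimum because $h\ge\min_i D_i\to\infty$ as $|Y|\to\infty$. The quotient rule gives

$$
\nabla h(Y)=2\sum_i p_i\,(1+h-D_i)\,(Y-Y_i). \tag{3}
$$

### 2.2 Critical values

**Lemma 1.** *Under (2), we have $Y\cdot\nabla h(Y)\ge h(Y)-\frac14$ for all $Y\in\mathbb R^d$. In particular, $h\le\frac14$ at every critical point.*

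*Proof.* Put $\rho=|Y|$, $b_i=2Y\cdot Y_i$ and $s_i=\frac14-|Y_i|^2\ge0$. Let $\bar b=\sum_i p_ib_i$ and $\bar s=\sum_i p_is_i$. Then

$$
D_i=\rho^2+\tfrac14-b_i-s_i,\qquad h=\rho^2+\tfrac14-\bar b-\bar s .
$$

The Cauchy–Schwarz inequality gives $b_i^2\le 4\rho^2|Y_i|^2$, that is, $\rho^2-b_i^2\ge4\rho^2s_i$. In particular $|b_i|\le\rho$, so $b_i-\bar b\le2\rho$. Taking the scalar product of (3) with $Y$, we get

$$
\begin{aligned}
Y\cdot\nabla h
&=\sum_i p_i\,(1+b_i-\bar b+s_i-\bar s)(2\rho^2-b_i)\\
&=\rho^2-\bar b+\bar b^{\,2}+\sum_i p_i\big[\rho^2-b_i^2-(b_i-\bar b)s_i\big]\\
&\ge\rho^2-\bar b+\bar b^{\,2}+(4\rho^2-2\rho)\,\bar s .
\end{aligned} \tag{4}
$$

Since $4\rho^2-2\rho\ge-1$, the last line is at least $\rho^2-\bar b-\bar s=h-\frac14$. □

## 3. THE CONVEXITY APPROACH

We first prove a convexity property of a single particle. Summing over the particles then gives the theorem.

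### 3.1 One particle

**Lemma 2.** *Let $A\in\mathbb R^d$ with $|A|\le\frac12$, and let $c\le\frac14$. Then*

$$
\varphi_{A,c}(Y)=\big(|Y-A|^2-c\big)\,e^{\frac32|Y|^2-|Y-A|^2}
$$

*is strictly convex on $\mathbb R^d$.*

*Proof.* Write an arbitrary line as $Y=B+tu$ with $|u|=1$ and $B\cdot u=0$. Put $a=A\cdot u$, so that $a^2\le\frac14$. On this line, $|Y|^2=t^2+|B|^2$ and $|Y-A|^2=(t-a)^2+q$ for a constant $q\ge0$. With $w=t-a$ and $z=t+2a$, the restriction of $\varphi_{A,c}$ is therefore a positive constant times $(w^2+q-c)\,e^{z^2/2}$. Since $q-c\ge-\frac14$,

$$
\begin{aligned}
e^{-z^2/2}\,\frac{d^2}{dt^2}\Big[(w^2+q-c)\,e^{z^2/2}\Big]
&=(z^2+1)(w^2+q-c)+4zw+2\\
&\ge(z^2+1)\big(w^2-\tfrac14\big)+4zw+2\\
&=\big(zw+\tfrac12\big)^2+\big(w^2+3zw-\tfrac14z^2\big)+\tfrac32\\
&=\big(zw+\tfrac12\big)^2+\tfrac{15}{4}t^2+6\big(\tfrac14-a^2\big).
\end{aligned}
$$

This is nonnegative, and positive for $t\ne0$. Hence $\varphi_{A,c}$ is strictly convex on every line. □

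### 3.2 Uniqueness of the minimum

**Theorem 1.** *Let $\sigma>0$. If $X_1,\dots,X_N\in\mathbb R^d$ lie in a closed ball of radius $\sigma/\sqrt2$, then the potential (1) has exactly one critical point in $\mathbb R^d$, and this point is its strict global minimum.*

*Proof.* A critical point exists because $h$ attains its minimum. Let $Y^*$ be any critical point and put $c=h(Y^*)$. By Lemma 1, $c\le\frac14$. By Lemma 2, the function

$$
F(Y)=e^{\frac32|Y|^2}g(Y)\,\big(h(Y)-c\big)=\sum_{i=1}^N\varphi_{Y_i,c}(Y)
$$

is strictly convex. Both $h-c$ and its gradient vanish at $Y^*$, so $F(Y^*)=0$ and $\nabla F(Y^*)=0$. Therefore, for every $Y\ne Y^*$, we have $F(Y)>0$, which means $h(Y)>h(Y^*)$. Every critical point is thus a strict global minimum, and there can be only one. □

A square of side $\sigma$ is contained in a closed disk of radius $\sigma/\sqrt2$, so the theorem of Maignan and Scott follows.

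**Corollary 1.** *If the particles $X_i=(v_i,w_i)\in\mathbb R^2$ lie in a closed square of side $\sigma>0$, then the potential (1) has exactly one minimum and no other critical point. This holds in particular for every positive $\sigma\ge\max(v_{\max}-v_{\min},\,w_{\max}-w_{\min})$.*

**Remark.** Theorem 1 also holds for weighted particles, where the $i$-th term of both sums in (1) is multiplied by a constant $m_i>0$. Take $g=\sum_i m_ie^{-D_i}$, $p_i=m_ie^{-D_i}/g$ and $F=\sum_i m_i\varphi_{Y_i,c}$. The proofs are otherwise unchanged.

### 3.3 Location of the minimum

The proof of uniqueness is complete. Inequality (4) also locates the minimum, by the averaging argument familiar for the modes of isotropic Gaussian mixtures (see [7]).

**Corollary 2.** *Under the hypothesis of Theorem 1, the minimum lies in the convex hull of the particles. In the setting of Corollary 1, it therefore lies in the square.*

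*Proof.* At the critical point $Y^*$, inequality (4) reads

$$
0\ge\big(\rho^2-\tfrac14\big)+\big(\bar b-\tfrac12\big)^2+2\rho(2\rho-1)\,\bar s .
$$

This forces $\rho\le\frac12$, so $D_i\le1$ for all $i$. The numbers $\lambda_i=p_i(1+h-D_i)$ are then nonnegative with sum $1$, and (3) gives $Y^*=\sum_i\lambda_iY_i$. □

## 4. THE CASE N=2

The threshold for two particles was found in [3, Theorem 7]. We verify directly the part which shows that the constants above are optimal.

Drop hypothesis (2) and take $Y_1=au$ and $Y_2=-au$, where $|u|=1$ and $a>\frac12$. The function $h$ is even and still attains its global minimum. Along the line through the particles,

$$
h(tu)=t^2+a^2-2at\tanh(2at)=a^2+(1-4a^2)\,t^2+O(t^4).
$$

The origin is thus not a minimum, and by symmetry the global minimum is attained at two or more points.

In the original variables, the distance between these particles is $2\sqrt2\,a\sigma$, which can be any number greater than $\sqrt2\,\sigma$. They can therefore be placed at the ends of a diameter of any ball of radius greater than $\sigma/\sqrt2$, or at opposite corners of any square of side greater than $\sigma$. Neither the radius in Theorem 1 nor the side in Corollary 1 can be increased.

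## 5. CONCLUSIONS

For particles in a closed ball of radius $\sigma/\sqrt2$, uniqueness of the minimum follows from two facts. Every critical value $c$ is at most $1/4$, and for every $c\le1/4$ the function $V-c$ becomes strictly convex after multiplication by an explicit positive function. This proves the theorem of Maignan and Scott for a square of side $\sigma$, including the boundary case. Under the same ball hypothesis, the proof covers all dimensions and positive weights.
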